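# Preferences that Guarantee Near-Optimal Policies Are Within a Square Root of Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning goal can have optimal policies even though no reward function expresses it. This fact motivates preference-based learning without a reward model, but it does not say how much can be gained that way. We determine the answer up to constants. Consider any objective that is $L$-Lipschitz in the distribution over outcomes. If every environment has a policy, possibly randomized, that is $\varepsilon$-optimal from every history, then a single reward function yields $O(\sqrt{L\varepsilon})$-optimal policies in every environment. The constant does not depend on the number of outcomes, and no independence, convexity or monotonicity axiom is assumed. The square root cannot be improved: for an objective on three outcomes, planning without reward is quadratically better than maximizing any reward. We also give the sharp rate for every concave modulus of continuity. For arbitrary preorders, we show that the existence of optimal policies forces one reward to explain every comparison that survives small perturbations.

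## 1 Introduction

Many learning systems receive their goals through comparisons. One approach fits a reward function to the comparisons and maximizes it (Christiano et al., 2017). Another optimizes the policy without building a separate reward model (Rafailov et al., 2023).

Colaço Carr, Panangaden and Precup (2023) gave a foundation for learning without reward. In their Direct Preference Process, a goal is a relation on distributions over trajectories, and a policy is optimal if it is best from every attainable history. They proved that optimal policies exist for every total consistent preorder, including some that no reward expresses. They concluded that learning strategies which do not assume a reward need to be explored.

Two issues remain. First, their condition is only sufficient, so other goals might have optimal policies, particularly randomized ones. Second, their examples without reward are discontinuous, and their notion of optimality is exact. A learning agent can only hope to be nearly optimal. There could therefore be many goals that admit very good policies while every reward serves them badly.

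In this paper we compare two quantities. The *unavoidable regret* $\varepsilon^\star$ of an objective is the worst-case regret when the policy is designed separately for each environment, by any method. The *reward regret* $\rho^\star$ is the worst-case regret of maximizing the best fixed reward. For every $L$-Lipschitz objective we prove

$$\varepsilon^\star\le\rho^\star\le105\sqrt{L\varepsilon^\star}.$$

**Our Contributions**

- We show that any preorder that guarantees optimal policies agrees with one reward on all of its stable comparisons. For continuous preorders this gives a necessary and sufficient condition for optimal policies to exist (Section 5).
- We prove the bound above and its analogue for every continuous objective. Its hypothesis is needed only in environments with one binary decision per episode (Section 6).
- We show that the rate is sharp, so that dispensing with reward can give a quadratic improvement (Section 6.1). Neither backward induction nor a consistent preorder can guarantee this improvement (Section 6.2).
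- We show that the reward is Markov for objectives defined on feature frequencies, and that it can be learned from polynomially many noisy comparisons (Sections 6.3 and 6.4).

## 2 Related Work

**The Reward Hypothesis.** Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023) derive rewards from the axioms of von Neumann and Morgenstern (1947), together with axioms about time. Dropping continuity leads to lexicographic rewards (Hausner, 1954; Shakerinava et al., 2025). All of these results assume the independence axiom. Colaço Carr et al. (2023) weaken independence to consistency and deduce that optimal policies exist. We take existence as the hypothesis.

**Dynamic Consistency.** The idea that coherent behaviour in decision trees leads to expected utility is classical (Hammond, 1988, 2022; Karni and Schmeidler, 1991). In a similar spirit, Marthe et al. (2023) identify the functionals of the return that dynamic programming optimizes exactly. These results impose exact conditions on a choice rule, on conditional preferences or on an algorithm. We ask only for one good policy per environment. It may randomize, make small errors, and treat the same subproblem differently in different contexts.

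**Approximate Axioms.** The closest quantitative work is that of Chambers and Echenique (2025). For $n$ outcomes, they show that $\varepsilon$-versions of the reduction and independence axioms give a utility within $(n-1)\varepsilon$ and $n^2\varepsilon$ of an expected utility, respectively. Our hypothesis is different, and our bound does not involve $n$.

An approximate axiom about binary mixtures cannot give such a bound. Entropy is the standard obstruction (cf. Ribe, 1979). Normalized to have range $[0,1]$, it is affine on binary mixtures up to $1/\log_2n$. Yet every reward weakly prefers some point mass to the uniform distribution.

**Objectives Beyond Reward.** Convex MDPs can be solved through a sequence of rewards that depends on the environment (Zahavy et al., 2021). Markov decision contests allow nontransitive preferences (Colaço Carr et al., 2026). Both define optimality from the initial distribution, whereas we require it from every history.

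## 3 Background

Let $X$ be a finite set of at least two *outcomes*. We write $\mathrm{Dist}(X)$ for the distributions over $X$, $\delta_x$ for the point mass at $x$, and $\|A-B\|=\frac12\sum_x|A(x)-B(x)|$ for total variation distance. Inequalities between vectors are coordinatewise. We use two elementary facts about distributions.

- **(D1)** For any $P,Q$ there are distributions $U,V$ with $Q-P=\|Q-P\|(V-U)$.
- **(D2)** If $a\in[0,1]$ and $A,B\ge(1-a)C$ for a distribution $C$, then $\|A-B\|\le a$.

A *reward* is a function $r:X\to\mathbb R$, and $r(A)$ is its expectation under $A$. For a binary relation $\preceq$ on $\mathrm{Dist}(X)$, we read $A\preceq B$ as "$B$ is at least as good as $A$". A *preorder* is a reflexive and transitive relation. A total preorder is *consistent* if $A\preceq B$ implies $\alpha A+(1-\alpha)C\preceq\alpha B+(1-\alpha)C$ for all $C$ and all $\alpha\in(0,1)$.

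### 3.1 Tasks and Policies

We use the model of Colaço Carr et al. (2023). There are finite sets of observations and actions, and a finite horizon $T$. A *history* is a sequence $(o_0,a_0,\dots,o_t)$ with $t\le T$, and it is a *trajectory* if $t=T$. An *environment* gives the law of $o_0$ and the law of the next observation after each history and action. A *policy* maps histories to distributions over actions. A history is *attainable* if some policy reaches it with positive probability.

**Definition 1.** A **task** is an environment together with a map $f$ from trajectories to $\mathrm{Dist}(X)$. We write $D^\pi(h)\in\mathrm{Dist}(X)$ for the expected value of $f$ when policy $\pi$ is followed from history $h$.

**Example 2.** If $X$ is the set of trajectories and $f(\tau)=\delta_\tau$, a task and a relation form a Direct Preference Process. The map $f$ may also record only the final observation, or the frequency of certain features along the trajectory. In this way one goal can be posed in many environments.

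**Definition 3.** A policy $\pi$ is **$\preceq$-optimal** if $D^{\pi'}(h)\preceq D^\pi(h)$ for every policy $\pi'$ and attainable history $h$. It is **$r$-optimal** if this holds for the relation $r(A)\le r(B)$.

Every task has an $r$-optimal policy, by backward induction. More generally, every task has a $\preceq$-optimal policy whenever $\preceq$ is a total consistent preorder (Colaço Carr et al., 2023, Theorem 15).

## 4 Tests and Forced Choices

Our necessary conditions come from tasks in which the agent sees a prompt and selects one of two responses.

**Definition 4.** A **test** consists of at most $|X|+1$ prompts, where prompt $i$ has probability $\mu_i>0$ and carries a pair of distributions $(A_i,B_i)$. It defines the following task with $T=2$. The initial observation is fixed and the first action has no effect. The next observation is a prompt $i$ drawn from $\mu$. The second action selects $A_i$ or $B_i$, and the final observation $x$ is drawn from the selected distribution. The value of $f$ is $\delta_x$.

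A relation **passes all tests** if every test has an optimal policy.

An optimal policy in a test must be best both before and after it sees the prompt. Since it may randomize, preferring $B_i$ to $A_i$ does not oblige it to select $B_i$. The next definition describes pairs for which it has little freedom.

**Definition 5.** A pair $(Y,Z)$ is **$\eta$-forced** if every $Z'$ on the segment $[Y,Z]$ with $Z'\succeq Z$ satisfies $\|Z'-Z\|\le\eta$.

Forced choices can be repeated to move between distant distributions.

**Lemma 6 (Transport).** Let $\preceq$ be any binary relation that passes all tests. Suppose that distributions $P,Q$ satisfy

$$Q-P=k\sum_i\mu_i(Z_i-Y_i),$$

where $k>0$, the $\mu_i$ are positive and sum to one, and there are at most $|X|$ pairs $(Y_i,Z_i)$, each $\eta$-forced. Then for every integer $N\ge1$ there are distributions $M_0\preceq M_1\preceq\dots\preceq M_N$ with

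$$\|M_0-P\|\le k(\eta+1/N),\qquad\|M_N-Q\|\le k(\eta+1/N).$$

**Proof.** By (D1), write $Z_i-Y_i=\|Z_i-Y_i\|(V_i-U_i)$. Every point of $[Y_i,Z_i]$ within $\eta$ of $Z_i$ is coordinatewise at least $Z_i-\eta V_i$. Let $\bar Y,\bar Z,\bar V$ be the $\mu$-averages of the $Y_i,Z_i,V_i$. Put

$$c=k/N,\qquad m=1+k\eta+c,\qquad C_0=P+k\eta\bar V.$$

We construct vectors $C_0,\dots,C_N$, each of total mass $1+k\eta$, such that

$$C_j\ge(1-j/N)\,C_0+(j/N)\,Q,\tag{1}$$

and we set $M_j=(C_j+c\bar Y)/m$.

Given $C_j$ with $j<N$, consider the following test. Prompt $i$ has probability $c\mu_i/m$ and carries $(Y_i,Z_i)$. One more prompt has the remaining probability, and both of its responses give $C_j/(1+k\eta)$. This is a distribution by (1). Always selecting $Y_i$ gives $M_j$ from the initial history.

Take an optimal policy for this test. From any history ending in prompt $i$, its outcome distribution lies on $[Y_i,Z_i]$ and is at least as good as $Z_i$, so it is within $\eta$ of $Z_i$. From the initial history, the policy therefore gives $(C_j+cZ')/m$ for some distribution $Z'\ge\bar Z-\eta\bar V$.

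Define $C_{j+1}=C_j+c(Z'-\bar Y)$. The optimal policy then gives $M_{j+1}$, so $M_j\preceq M_{j+1}$. Moreover,

$$C_{j+1}-C_j\ge c(\bar Z-\bar Y-\eta\bar V)=(Q-C_0)/N,$$

which preserves (1).

Finally, $M_0\ge P/m$ and $M_N\ge Q/m$. The distance bounds follow from (D2), since $1-1/m\le m-1$. ∎

## 5 Consequences of Optimal Policies

We begin with the converse of the question studied by Colaço Carr et al. (2023).

***Q1:** If a preorder guarantees optimal policies, how closely must it agree with a reward?*

It need not be expressed by a reward. We show that all the disagreement lies in comparisons that an arbitrarily small perturbation can undo.

**Definition 7.** We write $A\ll B$, and call the comparison **stable**, if $A'\succeq B'$ fails for all $A'$ and $B'$ sufficiently close to $A$ and $B$.

For a total preorder, this says that $A'\prec B'$ for all nearby pairs.

**Theorem 8.** If a preorder passes all tests, then there is a reward $r$ such that $A\ll B$ implies $r(A)<r(B)$.

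**Proof.** Let $G$ be the set of differences $B-A$ for which $A\ll B$ and both distributions have full support. It is open in the space of vectors whose coordinates sum to zero. Mixing both sides of any stable comparison with a small amount of the uniform distribution shows that a positive multiple of its difference lies in $G$.

It therefore suffices to find a linear functional that is positive on $G$. By separation, one exists unless $0\in\operatorname{conv}G$.

Suppose that $0\in\operatorname{conv}G$, and fix a stable comparison $Q\ll P$. Since $\operatorname{conv}G$ is open, it contains a positive multiple of $Q-P$. Carathéodory's theorem gives

$$Q-P=\sum_i\lambda_i(B_i-A_i),$$

with at most $|X|$ terms, $\lambda_i>0$ and $A_i\ll B_i$. Let

$$t_i=\inf\{t\in[0,1]:A_i+t(B_i-A_i)\succeq B_i\}.$$

This set contains $1$, and stability gives $t_i>0$. For $\eta>0$, choose a member $t_i'\le t_i+\eta$ of the set and put $Z_i=A_i+t_i'(B_i-A_i)$. By transitivity, a point of $[A_i,Z_i]$ that is at least as good as $Z_i$ has parameter at least $t_i$. Hence $(A_i,Z_i)$ is $\eta$-forced.

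Lemma 6 now applies with $k=\sum_i\lambda_i/t_i'$, which is at most $\sum_i\lambda_i/t_i$ for every $\eta$. For small $\eta$ and large $N$, it gives $M_N\succeq M_0$ with $M_N$ arbitrarily close to $Q$ and $M_0$ arbitrarily close to $P$. This contradicts $Q\ll P$. ∎

Call a preorder *continuous* if its graph is closed. For such preorders the existence question has a complete answer.

**Corollary 9.** For a continuous preorder, the following are equivalent.

i. Every task has an optimal policy.

ii. Every test has an optimal policy.

iii. There is a reward $r$ such that $r(A)\ge r(B)$ implies $A\succeq B$.

**Proof.** Clearly (i) implies (ii). If the graph is closed, then $A\ll B$ whenever $A\succeq B$ fails, so (ii) implies (iii) by Theorem 8. Under (iii), every $r$-optimal policy is optimal. ∎

## 6 Near-Optimal Policies

To measure near-optimality, we describe the goal by a continuous *objective* $\varphi:\mathrm{Dist}(X)\to\mathbb R$. Its modulus of continuity is

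$$\omega(d)=\max\{\varphi(A)-\varphi(B):\|A-B\|\le d\}.$$

Subdividing a segment shows that $\omega(jd)\le j\,\omega(d)$ for positive integers $j$. The objective is *$L$-Lipschitz* if $\omega(d)\le Ld$ for all $d$.

**Definition 10.** The **regret** of a policy $\pi$ in a task is the maximum of $\varphi(D^{\pi'}(h))-\varphi(D^\pi(h))$ over all policies $\pi'$ and attainable histories $h$.

- The **unavoidable regret** $\varepsilon^\star(\varphi)$ is the supremum, over tasks, of the least regret of any policy.
- The quantity $\rho(\varphi,r)$ is the supremum of the regrets of all $r$-optimal policies in all tasks. The **reward regret** is $\rho^\star(\varphi)=\inf_r\rho(\varphi,r)$.

Since $r$-optimal policies always exist, $\varepsilon^\star\le\rho^\star$. We also have

$$\rho(\varphi,r)=\max\{\varphi(B)-\varphi(A):r(A)\ge r(B)\}.\tag{2}$$

The definition of $r$-optimality gives "$\le$", and the test with the single pair $(A,B)$ gives "$\ge$".

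***Q2:** How much larger than the unavoidable regret can the reward regret be?*

Our main result is the following.

**Theorem 11.** Let $\varphi$ be a continuous objective, and suppose that every test has a policy with regret at most $\varepsilon$. Then for every integer $N\ge1$,

$$\rho^\star(\varphi)\le21N\varepsilon+128\,\omega(1/N).\tag{3}$$

In particular, every $L$-Lipschitz objective satisfies

$$\varepsilon^\star(\varphi)\le\rho^\star(\varphi)\le105\sqrt{L\,\varepsilon^\star(\varphi)}.$$

The idea is as follows. If no reward is good, then several large improvements have directions that average to zero. Tilting each of them slightly makes the average point in a harmful direction. Lemma 6 then follows that direction in $N$ steps, losing at most $\varepsilon$ per step and $O(\omega(1/N))$ at each end. This limits how harmful the direction can be.

The difficulty is that a randomizing policy might stop early on each tilted segment and avoid most of the tilt. The next lemma overcomes this.

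We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by taking a limit. Fix $N$ and write

$$E=N\varepsilon,\qquad w=\omega(1/N).$$

Define $A\preceq_\varepsilon B$ to mean $\varphi(A)\le\varphi(B)+\varepsilon$. A policy has regret at most $\varepsilon$ exactly when it is $\preceq_\varepsilon$-optimal, so this relation passes all tests. Until the end of the proof, *forced* means $(1/N)$-forced for $\preceq_\varepsilon$. When the pairs in Lemma 6 are forced, its conclusion gives

$$\varphi(P)-\varphi(Q)\le N\varepsilon+2\omega(2k/N)\le E+4\lceil k\rceil w.\tag{4}$$

**Lemma 12 (Tilting).** Assume the hypothesis of Theorem 11. Let $P,Q$ be distributions with $s=\|Q-P\|\in(0,1/6)$, and let $g\ge\omega(s)$. If

$$\varphi(B)-\varphi(A)>13g+8E+24w,\tag{5}$$

then there is a forced pair $(Y,Z)$ such that

$$Z-Y=a(B-A)+u(Q-P)\quad\text{for some }a>0\text{ and }u\in[1/2,1].$$

**Proof.** Write $Q-P=s(V-U)$ by (D1). On the trapezoid

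$$\mathcal T=\{(t,u):0\le u\le1,\ 0\le t\le(1+u)/2\},$$

define the affine map

$$F(t,u)=(1-s)\big(A+t(B-A)\big)+s\big(U+u(V-U)\big).$$

Its values are distributions, and $\|F(t,u)-F(t',u')\|\le|t-t'|+s|u-u'|$. Let $(t_*,u_*)$ maximize

$$\varphi(F(t,u))-14E\,\frac{t}{1+u}$$

over $\mathcal T$. Put $Z=F(t_*,u_*)$ and $\sigma=t_*/(1+u_*)\le1/2$.

The distribution $F(1,1)$ is within $s$ of $B$. Comparing the maximizer with $(1,1)$ gives

$$\varphi(Z)\ge\varphi(B)-g-7E.\tag{6}$$

Similarly, $F(0,u_*)$ is within $s$ of $A$, so its value is at most $\varphi(A)+g$. By (5) and (6), $\varphi(Z)-\varphi(F(0,u_*))>g\ge\omega(s)$. These two distributions are therefore more than $s$ apart, which gives

$$t_*>s.\tag{7}$$

*A criterion for forcing.* Let $(t_0,u_0)\in\mathcal T$ satisfy $c:=\sigma(1+u_0)-t_0>0$, and put $Y=F(t_0,u_0)$. For $p\in[0,1]$, the point $(t,u)=(1-p)(t_*,u_*)+p(t_0,u_0)$ lies in $\mathcal T$ and satisfies

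$$\sigma-\frac{t}{1+u}=\frac{pc}{1+u}\ge\frac{pc}{2}.$$

Maximality gives $\varphi((1-p)Z+pY)\le\varphi(Z)-7Epc$. If the left side is at least $\varphi(Z)-\varepsilon$, then $7pc\le1/N$. Hence

$$(Y,Z)\text{ is forced whenever }\|Z-Y\|\le7c.\tag{8}$$

*Case 1: $u_*\ge1/2$.* Take $(t_0,u_0)=(0,0)$, so that $c=\sigma$. By (7),

$$\|Z-Y\|\le t_*+s\le2t_*\le4\sigma.$$

The pair is forced by (8), and $Z-Y=(1-s)t_*(B-A)+u_*(Q-P)$ has the required form.

*Case 2: $u_*<1/2$.* We rule this out by finding a forced pair that leads back towards $A$. Take $(t_0,u_0)=(7\sigma/4,1)\in\mathcal T$, so that $c=\sigma/4$. Since $t_*<3\sigma/2$, we have $t_0-t_*>t_*/6$. By (7),

$$\|Z-Y\|\le(t_0-t_*)+s\le t_0=7c.$$

So $(Y,Z)$ is forced, and

$$Z-Y=-(1-s)(t_0-t_*)(B-A)-(1-u_*)s(V-U).$$

Define

$$k=\frac{(1-6s)\,t_*}{(1-s)(t_0-t_*)}\in(0,6),\qquad P'=(1-6s)\big(A+t_*(B-A)\big)+6sV.$$

With $k'=k(1-u_*)\in(0,6)$, the vector

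$$Q':=P'+k(Z-Y)=(1-6s)A+(6-k')sV+k'sU$$

is a distribution. By (D2), $\|P'-Z\|\le6s$ and $\|Q'-A\|\le6s$. Since $\omega(6s)\le6g$, (6) and (5) give

$$\varphi(P')-\varphi(Q')\ge\varphi(B)-\varphi(A)-13g-7E>E+24w.$$

This contradicts (4), applied to $P'$, $Q'$ and the single pair $(Y,Z)$. ∎

**Proof (of Theorem 11).** Fix $\Delta>21E+128w$. Choose $g>E+8w$ with $\Delta>13g+8E+24w$. Consider the compact set

$$G=\{B-A:\varphi(B)-\varphi(A)\ge\Delta\}.$$

If $0\notin\operatorname{conv}G$, then some reward $r$ is positive on $G$, and $\rho(\varphi,r)\le\Delta$ by (2). To prove (3), it is thus enough to rule out an identity

$$\sum_i\lambda_i(B_i-A_i)=0,\qquad\lambda_i>0,\qquad\varphi(B_i)-\varphi(A_i)\ge\Delta.\tag{9}$$

By Carathéodory's theorem, we may assume that it has at most $|X|$ terms.

Among all pairs with $\varphi(P)-\varphi(Q)\ge g$, choose one that minimizes $s=\|P-Q\|$. The minimum exists by compactness and is positive. Cutting $[A_1,B_1]$ into thirteen equal pieces shows that $s\le1/13$. Moreover $\omega(s)\le g$, since a pair at distance at most $s$ with a larger gap could be shortened.

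Lemma 12 applies to each $(A_i,B_i)$. It gives forced pairs with

$$Z_i-Y_i=a_i(B_i-A_i)+u_i(Q-P),\qquad a_i>0,\quad u_i\ge1/2.$$

Let $\mu_i$ be proportional to $\lambda_i/a_i$. By (9),

$$\sum_i\mu_i(Z_i-Y_i)=\bar u\,(Q-P),\qquad\bar u=\sum_i\mu_iu_i\ge1/2.$$

Applying (4) with $k=1/\bar u\le2$ gives $g\le\varphi(P)-\varphi(Q)\le E+8w$. This contradicts the choice of $g$ and proves (3).

Now let $\varphi$ be $L$-Lipschitz, and let $\varepsilon>\varepsilon^\star(\varphi)$. If $\varepsilon\ge L/105^2$, then $\rho^\star\le L\le105\sqrt{L\varepsilon}$. Otherwise, taking $N=\lceil\sqrt{6L/\varepsilon}\,\rceil$ in (3) gives

$$\rho^\star\le\Big(21\sqrt6+\frac{128}{\sqrt6}\Big)\sqrt{L\varepsilon}+21\varepsilon\le105\sqrt{L\varepsilon}.$$

Letting $\varepsilon$ decrease to $\varepsilon^\star(\varphi)$ completes the proof. ∎

### 6.1 Sharpness of the Square Root

Let $X=\{0,1,2\}$, read as failure, partial success and full success. For $\theta\in(0,1/3]$, define

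$$\varphi_\theta(A)=\min\{1-A(0),\theta\}-\min\{1-A(2),\theta\}.$$

This objective penalizes almost certain failure and favours almost certain success. It resembles the certainty effect of Kahneman and Tversky (1979). Its two terms vary on the disjoint regions $A(0)\ge1-\theta$ and $A(2)\ge1-\theta$, so it is $1$-Lipschitz.

**Theorem 13.** The objective $\varphi_\theta$ has the following properties.

i. Every task, of any horizon, has a deterministic policy with regret at most $3\theta^2/2$.

ii. There is one test in which every $r$-optimal policy, for every nonconstant reward $r$, has regret at least $\theta/3$.

Consequently, $\rho^\star(\varphi_\theta)\ge\theta/3\ge\frac14\sqrt{\varepsilon^\star(\varphi_\theta)}$.

**Proof.** We start with (ii). Use three equally likely prompts, with

$$\begin{aligned}
A_1&=(1-\tfrac{2\theta}{3},\,0,\,\tfrac{2\theta}{3}),& B_1&=(1-\theta,\,\theta,\,0),\\
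A_2&=(0,\,\theta,\,1-\theta),& B_2&=(\tfrac{2\theta}{3},\,0,\,1-\tfrac{2\theta}{3}),\\
A_3&=(1,0,0),& B_3&=(0,0,1).
\end{aligned}$$

Each $B_i$ is better than $A_i$ by at least $\theta/3$. The vectors $v_i=B_i-A_i$ span the zero-sum plane and satisfy $v_1+v_2+\frac\theta3v_3=0$. A nonconstant reward is therefore negative on some $v_i$, and all of its optimal policies select $A_i$ at that prompt. This proves (ii). A constant reward makes these policies optimal too, so $\rho^\star\ge\theta/3$.

To prove (i), fix a task and define

$$p(h)=\max_{\pi'}D^{\pi'}(h)(2),\qquad q(h)=\max_{\pi'}\big(1-D^{\pi'}(h)(0)\big).$$

Both are optimal value functions of rewards, and $p\le q$. Label the histories in order of increasing length. A history is *bold* if $p(h)>1-\theta$ and *cautious* if $p(h)<\theta$. Otherwise it inherits the label of its predecessor, or is cautious if it has none. Let $\pi$ take an action attaining the Bellman maximum for $p$ at bold histories, and for $q$ at cautious ones.

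Write $y(h)=D^\pi(h)(2)$ and $z(h)=1-D^\pi(h)(0)$, so that $z\ge y$. Put $\kappa=\theta/(1-\theta)\le1/2$. We claim that:

- (a) $1-y(h)\le(1+\kappa)(1-p(h))$ at bold histories;
- (b) $z(h)\ge(1-\kappa)q(h)$ at cautious histories;
- (c) $z(h)\ge(1-\kappa)p(h)$ at all histories.

We prove each claim by backward induction. They hold at trajectories, where $y=p$ and $z=q$.

For (a), both sides are averages over the successors under the chosen action. A bold successor satisfies the inequality by induction. A cautious successor has changed label, so it has $p<\theta$, and its right side exceeds one.

For (b), both sides are again averages over successors, and cautious successors are covered by induction. A bold successor has $p>1-\theta$. There, (a) gives $z\ge y\ge1-(1+\kappa)\theta=1-\kappa$.

Claim (c) follows from (b) at cautious histories, and by averaging over successors at bold ones.

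No policy has value above $\min\{q,\theta\}-\min\{1-p,\theta\}$ at $h$. If $p(h)\le1-\theta$, the second term of $\varphi_\theta$ is the same for all policies. In the first term, $\pi$ loses at most $\kappa\theta$. This follows from (b) if $h$ is cautious, and from (c) and $p(h)\ge\theta$ if $h$ is bold.

If $p(h)>1-\theta$, then $h$ is bold and $z(h)\ge1-\kappa\ge\theta$, so the first term is maximal. By (a), the loss in the second term is at most $\kappa(1-p(h))\le\kappa\theta$. In both cases the loss is at most $\kappa\theta\le3\theta^2/2$. ∎

The example also shows that (3) is sharp for every concave modulus $\omega_0$. Take $N\ge3$ and $\theta=1/N$, and multiply $\varphi_\theta$ by $\omega_0(\theta)/(2\theta)$. The new objective has modulus at most $\omega_0(\theta)\min\{d/\theta,1\}\le\omega_0(d)$. It satisfies $N\varepsilon^\star\le\frac34\omega_0(\theta)$ and $\rho^\star\ge\frac16\omega_0(\theta)$, so

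$$\rho^\star\ge\tfrac1{11}\big(N\varepsilon^\star+\omega_0(1/N)\big).$$

Some dependence on the modulus is necessary. The objective $\varphi_\theta/\theta$ takes values in $[-1,1]$ and has $\rho^\star\ge1/3$, while its unavoidable regret tends to zero with $\theta$.

### 6.2 Connection to Recursive Optimality

The policy in Theorem 13 remembers a label, so it may solve the same subproblem in two different ways. The two routes to optimal policies in Colaço Carr et al. (2023), backward induction and consistency, cannot guarantee such an advantage.

Call a deterministic policy *greedy* if, at each attainable history, it selects an action that maximizes $\varphi$ given its own later choices.

**Proposition 14.** Let $\varphi$ be a continuous objective.

i. If all greedy policies in all tests have regret at most $\beta$, then $\rho^\star(\varphi)\le3\beta$.

ii. If $\preceq$ is a total consistent preorder and all $\preceq$-optimal policies in all tests have regret at most $\beta$ for $\varphi$, then $\rho^\star(\varphi)\le\beta$.

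**Proof.** See Appendix A.1. ∎

By (ii), total consistent preorders, which include lexicographic rewards, are no better than scalar rewards as substitutes for a continuous objective.

### 6.3 Connection to Markov Rewards

A *frequency task* is a finite-horizon MDP whose states have features in $X$, with $f$ equal to the empirical distribution of the $T+1$ features visited. In such a task, an $r$-optimal policy maximizes the expected sum of the Markov rewards $r(x_t)$.

**Corollary 15.** If every frequency task has a policy with regret at most $\varepsilon$ for a continuous objective $\varphi$, then (3) holds.

**Proof.** Extend a test to horizon $T$ by making its final observation $x$ an absorbing state with feature $x$. Give the initial state and the prompts a fixed feature. The outcome distributions from these earlier histories change by at most $2/(T+1)$. The original test therefore has a policy with regret at most $\varepsilon+2\omega(2/(T+1))$. Apply Theorem 11 and let $T\to\infty$. ∎

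### 6.4 Learning the Reward

The reward in Theorem 11 comes from separating an infinite set. A reward that is nearly as good can be found by linear programming.

Let $\mathcal G_m$ be the set of distributions supported on at most two outcomes whose probabilities are multiples of $1/m$. It has at most $m|X|^2$ elements. Suppose that $\hat\varphi$ approximates $\varphi$ on $\mathcal G_m$ within $\zeta$, up to a common additive constant. Choose the least $\lambda\ge0$ for which the system

$$r(B)-r(A)\ge1\quad\text{for all }A,B\in\mathcal G_m\text{ with }\hat\varphi(B)-\hat\varphi(A)>\lambda\tag{10}$$

is feasible, and let $\hat r$ be a solution. Only differences of values of $\hat\varphi$ need to be tried for $\lambda$.

**Proposition 16.** The reward $\hat r$ satisfies $\rho(\varphi,\hat r)\le3\rho^\star(\varphi)+2\omega(1/m)+4\zeta$.

**Proof.** See Appendix A.2. ∎

For instance, let $\varphi$ be $1$-Lipschitz, and suppose that a labeler prefers $B$ to $A$ with probability $1/(1+e^{\varphi(A)-\varphi(B)})$, independently across queries. For $\zeta\in(0,1)$, take $m=\lceil1/\zeta\rceil$ and compare each element of $\mathcal G_m$ repeatedly with a fixed one. By Hoeffding's inequality,

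$$O\big(|X|^2\zeta^{-3}\log(|X|/(\zeta\alpha))\big)$$

comparisons give the required estimates with probability $1-\alpha$. Every $\hat r$-optimal policy in every task then has regret at most $315\sqrt{\varepsilon^\star(\varphi)}+6\zeta$. This guarantee for reward learning does not assume that a reward generates the preferences.

## 7 Conclusion

We showed that the existence of good policies is itself a strong condition on a learning goal. If optimal policies always exist, one reward explains every stable comparison. If $\varepsilon$-optimal policies always exist for an $L$-Lipschitz objective, one reward has regret $O(\sqrt{L\varepsilon})$, however many outcomes there are. Planning without reward can improve the worst-case regret quadratically, and no further.

These results concern goals that are posed across environments and must be met from every history. They do not restrict goals posed in a single environment or from the initial history alone. Our tests also allow different prompts to lead to the same outcome. It would be useful to know which smaller families of environments already force a reward, and whether the quadratic advantage of Theorem 13 can be attained efficiently for general objectives when the environment is unknown.

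## References

- M. Bowling, J. D. Martin, D. Abel and W. Dabney (2023). Settling the reward hypothesis. *ICML*.
- C. P. Chambers and F. Echenique (2025). Decision theory and the "almost implies near" phenomenon. arXiv:2502.07126.
- P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg and D. Amodei (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- J. Colaço Carr, P. Panangaden and D. Precup (2023). Conditions on preference relations that guarantee the existence of optimal policies. arXiv:2311.01990.
- J. Colaço Carr, P. Panangaden, D. Precup and B. Van Roy (2026). Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367.
- P. J. Hammond (1988). Consequentialist foundations for expected utility. *Theory and Decision* 25.
- P. J. Hammond (2022). Prerationality as avoiding predictably regrettable consequences. CRETA Discussion Paper 72, University of Warwick.
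- M. Hausner (1954). Multidimensional utilities. In *Decision Processes*. Wiley.
- D. Kahneman and A. Tversky (1979). Prospect theory: An analysis of decision under risk. *Econometrica* 47.
- E. Karni and D. Schmeidler (1991). Atemporal dynamic consistency and expected utility theory. *Journal of Economic Theory* 54.
- A. Marthe, A. Garivier and C. Vernade (2023). Beyond average return in Markov decision processes. *NeurIPS*.
- R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning and C. Finn (2023). Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- M. Ribe (1979). Examples for the nonlocally convex three space problem. *Proceedings of the AMS* 73.
- M. Shakerinava and S. Ravanbakhsh (2022). Utility theory for sequential decision making. *ICML*.
- M. Shakerinava, S. Ravanbakhsh and A. Oberman (2025). Beyond scalar rewards: An axiomatic framework for lexicographic MDPs. arXiv:2505.12049.
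- J. von Neumann and O. Morgenstern (1947). *Theory of Games and Economic Behavior*. Princeton University Press.
- T. Zahavy, B. O'Donoghue, G. Desjardins and S. Singh (2021). Reward is enough for convex MDPs. *NeurIPS*.

## Appendix A: Missing Proofs

### A.1 Proof of Proposition 14

*Proof of (i).* We adapt the standard-gamble argument of von Neumann and Morgenstern. Let $S_0$ minimize $\varphi$, let $S_1$ maximize it, and put $S_t=(1-t)S_0+tS_1$. By continuity, for each outcome $x$ there is $r(x)\in[0,1]$ with $\varphi(S_{r(x)})=\varphi(\delta_x)$.

Given $A$, consider the test that draws a prompt $x$ from $A$ and offers $(\delta_x,S_{r(x)})$. Always taking the first response and always taking the second are both greedy policies. From the initial history they give $A$ and $S_{r(A)}$, so

$$|\varphi(A)-\varphi(S_{r(A)})|\le\beta.$$

For $t>t'$, consider the test that offers $(S_0,S_1)$ with probability $t-t'$. With the remaining probability, if any, both responses give $S_{t'/(1-t+t')}$. Selecting $S_1$ is greedy and gives $S_t$, while selecting $S_0$ gives $S_{t'}$. Hence $\varphi(S_{t'})\le\varphi(S_t)+\beta$.

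Together, these inequalities show that $r(A)\ge r(B)$ implies $\varphi(B)-\varphi(A)\le3\beta$. The claim follows from (2).

*Proof of (ii).* Suppose that $\varphi(B)-\varphi(A)>\beta$. If $A\succeq B$, consistency makes $A$ at least as good as every point of $[A,B]$. Selecting $A$ would then be $\preceq$-optimal in the test with this single pair, and would have regret above $\beta$. So $A\succeq B$ fails.

The condition $\varphi(B)-\varphi(A)>\beta$ is open, so $A\ll B$. Since $\preceq$ passes all tests, Theorem 8 gives a reward with $r(A)<r(B)$ for all such pairs. By (2), $\rho(\varphi,r)\le\beta$. ∎

### A.2 Proof of Proposition 16

Fix any reward $r$ and write $\rho=\rho(\varphi,r)$. If $A,B\in\mathcal G_m$ and $\hat\varphi(B)-\hat\varphi(A)>\rho+2\zeta$, then $r(B)>r(A)$ by (2). A positive multiple of $r$ therefore satisfies (10) at threshold $\rho+2\zeta$. Hence $\lambda\le\rho+2\zeta$.

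Now let $A,B$ be any distributions with $\hat r(A)\ge\hat r(B)$. The polytope $\{C\in\mathrm{Dist}(X):\hat r(C)=\hat r(A)\}$ is defined by nonnegativity and two linear equations, so its vertices are supported on at most two outcomes. Choose a vertex $A'$ with $r(A')\le r(A)$. Likewise, choose $B'$ supported on at most two outcomes with $\hat r(B')=\hat r(B)$ and $r(B')\ge r(B)$. By (2),

$$\varphi(B)-\varphi(A)\le\varphi(B')-\varphi(A')+2\rho.$$

Round $A'$ to $A''\in\mathcal G_m$ without decreasing $\hat r$, and round $B'$ to $B''\in\mathcal G_m$ without increasing $\hat r$. Each moves by at most $1/m$. Since $\hat r(A'')\ge\hat r(B'')$, this pair does not appear in (10). Therefore

$$\varphi(B'')-\varphi(A'')\le\lambda+2\zeta\le\rho+4\zeta.$$

Combining these bounds gives $\varphi(B)-\varphi(A)\le3\rho+2\omega(1/m)+4\zeta$. Apply (2) to $\hat r$ and take the infimum over $r$. ∎
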